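# Distributed algorithms with consistency and optimal worst-case rate for PageRank-like linear algebraic systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear systems whose matrix is invertible and has equal column sums. One equation is processed at a time, in arbitrary order, and the estimate must be consistent: its entries must have the correct sum at every step. Lagoa, Zaccarian and Dabbene proved that exponential convergence is possible, at an unspecified rate. We determine the best worst-case rate. Suppose that bounds $\sigma<\beta$ on the singular values are given, and that each node knows how many equations contain its unknown. Then a fixed number of registers per node gives, after the first sweep of the equations, the convergence factor $(\beta-\sigma)/(\beta+\sigma)$ per sweep. No local algorithm has a smaller factor uniformly in the dimension. For PageRank with teleportation probability $m$, the estimate can be kept a probability vector with $\ell_1$ error at most $2(1-m)^{r+1}$ after $r$ sweeps. This is the exact minimax error of consistent local algorithms over graphs of all sizes. A second algorithm, which needs no spectral information, makes any local solver consistent with a delay of two sweeps.

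*Keywords:* Distributed linear equations, PageRank, consistency, lower bounds

## 1. INTRODUCTION

Solvers that treat one equation at a time go back at least to Kaczmarz (1937), and they suit networks in which no agent sees the whole matrix. A standard test case is PageRank (Brin and Page, 1998). After the randomized schemes of Ishii and Tempo (2010), exponentially convergent distributed methods were given by You et al. (2017), Dai and Freris (2017), and Suzuki and Ishii (2019).

Lagoa et al. (2017) required in addition that the estimate $z$ have the same sum as the solution $x^*$ whenever the computation is interrupted. Their Theorem 1 concerns invertible matrices with equal column sums and a connected graph, with every row selected at bounded intervals. It gives $|z(j)-x^*|\le K\mu^j|z(0)-x^*|$ for some $K$ and some $\mu<1$. Their method combines Kaczmarz projections with local averaging, and both limit its speed. The decay rate of cyclic projections is, in the worst case, quadratic in the smallest singular value (Yu and Diakonikolas, 2026). Averaging can be slow even for a well-conditioned matrix, as we show in Section 5.

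Later work on invariants treats other settings. Birken and Linders (2021) show that whole-vector Richardson and Krylov iterations conserve the sum, whereas Jacobi and Gauss–Seidel iterations generally do not. Wu et al. (2022) maintain coupling constraints in distributed resource allocation. In push methods for PageRank (Andersen et al., 2006; Suzuki and Ishii, 2019), the estimate plus a scaled residual is a probability vector, but these methods act on columns and need a convergent Neumann series.

We keep the row-based model of Lagoa et al. (2017), with the equations listed so that the diagonal is nonzero. Without any connectivity assumption, we prove the following.

- Given singular value bounds and the number of nonzero entries in each column, consistency is compatible with the Chebyshev rate after the first sweep, for every selection order. The constants depend only on the conditioning and the column sparsity (Theorem 1).
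- For PageRank, the estimate also stays nonnegative and has error at most $2(1-m)^{r+1}$ after $r$ sweeps (Theorem 2). For a personalized problem on an $n$-cycle, relative accuracy $n^{-2}$ takes $O(\log n)$ sweeps, against $\Omega(n^2\log n)$ for the earlier algorithm (Proposition 2).
- Knowing only the common column sum, one can make any local solver consistent while retaining its rate per sweep (Theorem 3).
- In the worst case over the dimension, the first two results are sharp (Theorem 4). Consistency costs a factor proportional to the largest absolute column sum in Theorem 1, and exactly a factor two in Theorem 2.

Several ingredients are borrowed. Writing an estimate as an initial value plus cumulative flows is familiar from finite volume schemes, flow updating (Jesus et al., 2009) and running sums (Hadjicostis et al., 2016). We also use the Chebyshev iteration (Golub and Varga, 1961), local synchronization (Awerbuch, 1985) and logical clocks (Lamport, 1978). The information propagation argument in Lemma 3 is of a standard type; see Scaman et al. (2017). Our contribution is to attain the optimal rate with consistency after every single row update, and to determine what this requirement costs.

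## 2. PROBLEM STATEMENT AND DEFINITIONS

Consider
$$Hx^*=g,\qquad H=(h_{ki})\in\mathbb R^{n\times n},\quad n\ge2, \tag{1}$$
and let $h_k^T$ be row $k$ of $H$.

**Assumption 1.** $H$ is invertible, $\mathbf 1^TH=\lambda\mathbf 1^T$, and $h_{kk}\ne0$ for all $k$.

The last condition only fixes the labels of the equations. Since $\det H\neq0$, some permutation of the rows satisfies it, and this changes neither $x^*$, nor $\lambda$, nor the singular values. Assumption 1 implies $\lambda\ne0$ and $\mathbf 1^Tx^*=\lambda^{-1}\mathbf 1^Tg$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual vector and induced matrix norms, and $e_i$ for the unit vectors. The supports of row $k$ and column $i$ are
$$S_k:=\{i:h_{ki}\ne0\},\qquad T_i:=\{k:h_{ki}\ne0\}.$$

**Example 1** (PageRank). Let $A=(a_{ki})$ be column stochastic, $v$ a probability vector, $m\in(0,1)$ and $\alpha:=1-m$. Then $H=I-\alpha A$ and $g=mv$ satisfy Assumption 1 with $\lambda=m$, and $x^*=m\sum_{t\ge0}\alpha^tA^tv$. Standard PageRank has $v=\mathbf 1/n$. ◇

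**Definition 1.** A *local algorithm* keeps registers at each node $i$, one of which is the estimate $z_i$. The initial registers of node $i$ depend only on $n$, $i$, $g_i$ and column $i$ of $H$. At iteration $j=0,1,\dots$, a row $k=\kappa(j)$ is selected. The registers of the nodes in $S_k$ are replaced by a function of those registers and of $(k,h_k,g_k)$, and nothing else changes. All rules may use $\lambda$ and given bounds on the singular values. The algorithm is *consistent* if $\mathbf 1^Tz(j)=\lambda^{-1}\mathbf 1^Tg$ for all $j$.

This formalizes the distributedness, sparsity and consistency requirements of Lagoa et al. (2017).

**Definition 2.** A *sweep* is an interval of iterations in which every row is selected. We denote by $r(j)$ the largest number of disjoint sweeps in $\{0,\dots,j-1\}$.

**Problem 1.** Find a consistent local algorithm, with a fixed number of registers per node, whose worst-case error decays as fast as possible in $r(j)$.

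**Remark 1.** Our deterministic bounds hold for every $\kappa$. The selection assumption of Lagoa et al. (2017) implies that, for some $N$, any $N$ consecutive iterations form a sweep. In that case $r(j)\ge\lfloor j/N\rfloor$.

## 3. PROPOSED ALGORITHMS AND THEIR PROPERTIES

The equal column sums prescribe how much mass must cross each link, so no averaging is needed. Both algorithms start from $z(0)=\lambda^{-1}g$ and change $z$ only by steps
$$z^+=z+\lambda^{-1}\sum_{i\in S_k}h_{ki}\,\delta_i\,(e_i-e_k). \tag{2}$$
We then say that row $k$ *books* the numbers $\delta_i$. Let $u_{ki}$ be the total of the $\delta_i$ booked so far by row $k$. These totals are used in the analysis and are never stored.

**Lemma 1.** Under Assumption 1, at all times,
$$\lambda z_i=g_i+\sum_{k\in T_i}h_{ki}u_{ki}-\sum_{l\in S_i}h_{il}u_{il}, \tag{3}$$
$$\lambda(z_i-x_i^*)=\sum_{k\in T_i}h_{ki}(u_{ki}-x_i^*)-\sum_{l\in S_i}h_{il}(u_{il}-x_l^*). \tag{4}$$

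**Proof.** Summing the steps (2) gives (3). Then (4) follows from $\sum_kh_{ki}=\lambda$ and $g_i=\sum_lh_{il}x_l^*$. ◇

It therefore suffices to drive each $u_{ki}$ to $x_i^*$. The first algorithm does so by emulating a recursion
$$x^{t+1}=x^t+a_t(x^t-x^{t-1})+b_t\sum_kw_k\,(g_k-h_k^Tx^t),\qquad x^{-1}:=0. \tag{5}$$
Here $x_i^0$ is available at node $i$, and $w_k$ is either $h_k$ or $e_k$. In both cases $w_k$ is supported in $S_k$.

**Algorithm 1.** Besides $z_i$, node $i$ holds the number $c_i$ of elements of $T_i$, real registers $x_i,d_i,q_i$, integers $t_i,p_i$, and a bit $f_i$. Initially $x_i=d_i=x_i^0$, $p_i=c_i$ and $q_i=t_i=f_i=0$.

A selected row $k$ does nothing unless $f_k=0$ and $t_i=t_k$ for all $i\in S_k$. In that case it *fires*:

1. Book $\delta_i=d_i$ for $i\in S_k$.
2. Add $w_k(g_k-h_k^Tx)$ to $q$, set $f_k\leftarrow1$, and decrease $p_i$ by one for $i\in S_k$.
3. Each $i\in S_k$ with $p_i=0$ *advances*, performing in order
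$$d_i\leftarrow a_{t_i}d_i+b_{t_i}q_i,\quad x_i\leftarrow x_i+d_i,\quad t_i\leftarrow t_i+1,\quad (q_i,p_i,f_i)\leftarrow(0,c_i,0).$$

The second algorithm runs on top of an arbitrary local algorithm, whose estimate we denote by $x$. It needs neither spectral bounds nor the sizes of the sets $T_i$.

**Algorithm 2.** Besides $z_i$, node $i$ holds real registers $y_i,d_i$ and integers $c_i,p_i,\ell_i,\theta_i,\zeta_i$, all initially zero. When row $k$ is selected:

1. Perform the step of the underlying algorithm, and compute the *stamp* $\Theta:=1+\max_{i\in S_k}\ell_i$.
2. For each $i\in S_k$:
   - if $\zeta_k=0$, take $\delta_i=y_i$ and increase $c_i$ by one;
   - if $0<\zeta_k\le\theta_i$, take $\delta_i=d_i$ and decrease $p_i$ by one;
   - otherwise take $\delta_i=0$.
3. Book these numbers. Set $\zeta_k\leftarrow\Theta$, and $\ell_i\leftarrow\Theta$ for $i\in S_k$.
4. Each $i\in S_k$ with $p_i=0$ *publishes*, performing in order
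$$d_i\leftarrow x_i-y_i,\quad y_i\leftarrow x_i,\quad \theta_i\leftarrow\Theta,\quad p_i\leftarrow c_i.$$

**Proposition 1.** Under Assumption 1, both algorithms are local and consistent.

**Proof.** *Locality.* Since $k\in S_k$, every register read or written belongs to a node in $S_k$.

*Consistency.* The vector $z(0)$ has the required sum, and (2) preserves it because $\mathbf 1^T(e_i-e_k)=0$. ◇

## 4. CONVERGENCE ANALYSIS

We first show that Algorithm 1 completes at least one step of (5) per sweep. Let $\tau_k$ be the number of times row $k$ has fired.

**Lemma 2.** Under Assumption 1, Algorithm 1 satisfies the following at every time $j$.

(a) $\tau_k=t_k+f_k$, and $\tau_k\in\{t_i,t_i+1\}$ for $k\in T_i$. Moreover, $p_i\geq1$ is the number of $k\in T_i$ with $\tau_k=t_i$.

(b) $x_i=x_i^{t_i}$, $\;d_i=x_i^{t_i}-x_i^{t_i-1}$, and $q_i=\sum_{k\in T_i:\,\tau_k=t_i+1}(w_k)_i(g_k-h_k^Tx^{t_i})$.

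(c) $u_{ki}=x_i^{\tau_k-1}$ for $i\in S_k$.

(d) $\tau_k\ge r(j)$ and $t_i\ge r(j)$ for all $k$ and $i$.

**Proof.** *Items (a)–(c).* They hold initially, and we proceed by induction. By (a), a selected row $k$ fires exactly when $t_i=\tau_k$ for all $i\in S_k$. Call this common value $t$. The row books $x_i^t-x_i^{t-1}$, which preserves (c). It adds $w_k(g_k-h_k^Tx^t)$ to $q$ and removes itself from the counts $p_i$.

If $p_i$ reaches zero, all rows in $T_i$, including row $i$, have fired $t+1$ times. Then $q_i$ is entry $i$ of the sum in (5), and advancing restores (a) and (b) with $t_i=t+1$.

*Item (d).* By (a), $t_i=\min_{k\in T_i}\tau_k$. Suppose that all $\tau_k\ge r$ when a sweep starts. If a row $k$ still has $\tau_k=r$ when selected, then $t_i=r$ for all $i\in S_k$, so it fires. Hence all $\tau_k\ge r+1$ when the sweep ends. ◇

**Assumption 2.** The singular values of $H$ lie in a known interval $[\sigma,\beta]$, with $0<\sigma<\beta$.

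Put
$$\chi:=\frac\beta\sigma,\qquad \rho:=\frac{\beta-\sigma}{\beta+\sigma},\qquad \gamma_t:=\frac{\rho^t+\rho^{-t}}2,$$
and choose
$$w_k=h_k,\quad a_0=0,\quad b_0=\frac2{\beta^2+\sigma^2},\qquad a_t=\frac{\gamma_{t-1}}{\gamma_{t+1}},\quad b_t=\frac{4\gamma_t}{(\beta^2-\sigma^2)\gamma_{t+1}}\quad(t\ge1). \tag{6}$$

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 with parameters (6) satisfies, for every $x^0$, every $\kappa$ and every $j$ with $r(j)\ge1$,
$$|z(j)-x^*|\le K\rho^{\,r(j)-1}|x^0-x^*|,\qquad K:=2\sqrt\chi\;\frac{\|H\|_1+\beta}{|\lambda|}. \tag{7}$$
When $r(j)=0$, the error is at most $K(|x^0-x^*|+|x^*|)$. Moreover, $K\le4\chi^{3/2}\sqrt{\max_ic_i}$.

The choice $x^0=z(0)$ gives the normalization of Lagoa et al. (2017). Since $\rho\le e^{-2/\chi}$, the error is at most $\varepsilon|x^0-x^*|$, for $\varepsilon\in(0,1)$, once $r(j)\geq1+\frac\chi2\ln(K/\varepsilon)$. Neither the diameter nor the mixing time of the graph appears.

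**Proof.** *The reference sequence.* Let $\mathcal T_t$ be the Chebyshev polynomials of the first kind, and set
$$Y:=\frac{(\beta^2+\sigma^2)I-2H^TH}{\beta^2-\sigma^2}.$$
This symmetric matrix has spectrum in $[-1,1]$. We have $\gamma_1=(\beta^2+\sigma^2)/(\beta^2-\sigma^2)$ and $\gamma_{t+1}+\gamma_{t-1}=2\gamma_1\gamma_t$. By (5) and (6), the vectors $\eta^t:=\gamma_t(x^t-x^*)$ therefore satisfy $\eta^1=Y\eta^0$ and $\eta^{t+1}=2Y\eta^t-\eta^{t-1}$.

Hence $\eta^t=\mathcal T_t(Y)\eta^0$, and $|x^t-x^*|\le2\rho^t|x^0-x^*|$. As $1-\rho^2\ge1/\chi$, we obtain
$$R_s:=\Big(\sum_{t\ge s}|x^t-x^*|^2\Big)^{1/2}\le2\sqrt\chi\,\rho^s|x^0-x^*|,\qquad s\ge0. \tag{8}$$

*The consistent estimate.* Let $s:=r(j)-1$. By Lemma 2, $u_{ki}=x_i^{\tau_k-1}$ with $\tau_k-1\ge s$. The first sum in (4) is at most $\|H\|_1\sup_{t\ge s}|x_i^t-x_i^*|$ in absolute value. As a vector indexed by $i$, it has norm at most $\|H\|_1R_s$.

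The second sum equals $h_i^T(x^{\tau_i-1}-x^*)$. As a vector, it has squared norm at most $\sum_{t\ge s}|H(x^t-x^*)|^2\le\beta^2R_s^2$. Thus
$$|\lambda|\,|z(j)-x^*|\le(\|H\|_1+\beta)R_s .$$
For $s\ge0$, (8) gives (7). For $s=-1$, use $R_{-1}\le R_0+|x^*|$.

Finally, $|\lambda|\ge\sigma$ because $\lambda$ is an eigenvalue. Each column has norm at most $\beta$, so $\|H\|_1\le\beta\sqrt{\max_ic_i}$. ◇

For PageRank no spectral bounds are needed, and $c_i$ is determined by the outgoing links of page $i$.

**Theorem 2.** In Example 1, run Algorithm 1 with $w_k=e_k$, $a_t=0$, $b_t=1$ and $x^0=g$. For every $\kappa$ and $j$, the estimate $z(j)$ is a probability vector and
$$\|z(j)-x^*\|_1\le2(1-m)^{r(j)+1}. \tag{9}$$

**Proof.** Here $x^{t+1}=g+\alpha Ax^t$ for $t\ge-1$. Thus $x^t$ increases entrywise from $0$ to $x^*$, and $\mathbf 1^Tx^t=1-\alpha^{t+1}$.

Substitute $H=I-\alpha A$ in (3). The two terms coming from $I$ cancel, and Lemma 2(c) gives
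$$mz_i=g_i+\alpha\sum_la_{il}x_l^{\tau_i-1}-\alpha\sum_ka_{ki}x_i^{\tau_k-1}=x_i^{\tau_i}-\alpha\sum_ka_{ki}x_i^{\tau_k-1}.$$
By Lemma 2(a), $\tau_i\ge t_i$, and $\tau_k-1\le t_i$ for $k\in T_i$. Hence $mz_i\ge(1-\alpha)x_i^{t_i}$.

With $r=r(j)$, Lemma 2(d) now gives $z\ge x^r\ge0$. Both $z$ and $x^*$ dominate $x^r$ and sum to one, so
$$\|z-x^*\|_1\le\|z-x^r\|_1+\|x^*-x^r\|_1=2\alpha^{r+1}.\qquad◇$$

We next show that the rate of any other local solver can be retained.

**Theorem 3.** Under Assumption 1, run Algorithm 2 on top of a local algorithm with estimate $x$. Let $G:=(\|H\|_1+\|H\|_\infty)/|\lambda|$.

1. If $\{j_0,\dots,j-1\}$ contains two disjoint sweeps, then
$$\|z(j)-x^*\|_\infty\le G\max_{j_0\le s\le j}\|x(s)-x^*\|_\infty .$$
2. Let the selections be independent and identically distributed, each row having probability at least $\pi>0$. If $\mathbb E\|x(j)-x^*\|_\infty^2=O(\mu^j)$ with $\mu\in(1-\pi,1)$, then $\mathbb E\|z(j)-x^*\|_\infty^2=O(\mu^j)$.

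**Proof.** *Bookkeeping.* Call a row *registered* once it has been selected. Call a registered row $k\in T_i$ *pending at $i$* if it has not been selected after the latest publication at $i$. The stamps of the iterations involving node $i$ are strictly increasing. Hence $k$ is pending at $i$ exactly when $0<\zeta_k\le\theta_i$.

The following statements now hold by induction:

- $c_i$ counts the registered rows of $T_i$, and $p_i$ counts the pending ones;
- $u_{ki}=y_i-d_i$ for pending rows, and $u_{ki}=y_i$ for the other registered rows.

Indeed, steps 2 and 3 bring $u_{ki}$ to $y_i$ for the selected row and update the counts. A publication occurs only when no row is pending. It makes all registered rows pending, and the new $y_i-d_i$ equals the old $y_i$.

*Proof of item 1.* Every node $i$ publishes during every sweep. Otherwise no row would become pending at $i$ during that sweep. The last iteration of the sweep involving $i$ would then reach step 4 with $p_i=0$, a contradiction.

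From the end of the first sweep until time $j$, each $y_i$ therefore equals some $x_i(s)$ with $j_0\le s\le j$. Every row is selected in the second sweep, so at time $j$ each $u_{ki}$ has the same form. Now apply (4).

*Proof of item 2.* Fix $j$. Call $s\in\{0,\dots,j\}$ *recent* if $\{s+1,\dots,j-1\}$ does not contain two disjoint sweeps. If item 1 applies, use it with the largest possible $j_0$, so that all $s\ge j_0$ are recent. Otherwise every $s$ is recent, and each $u_{ki}$ is zero or some $x_i(s)$. In both cases,
$$\|z(j)-x^*\|_\infty^2\le G^2\Big(\|x^*\|_\infty^2\,1_{\{0\text{ recent}\}}+\sum_{s=0}^j\|x(s)-x^*\|_\infty^2\,1_{\{s\text{ recent}\}}\Big).$$
The event that $s$ is recent is independent of $x(s)$. The times $W_1,W_2$ needed to complete two successive sweeps are independent, and $\mathbb P(W_1>a)\le n(1-\pi)^a$. Conditioning on $W_1$ gives
$$\mathbb P(W_1+W_2>L)\le(L+1)n^2(1-\pi)^{L-1}.$$
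So $s$ is recent with probability $O((j-s+1)(1-\pi)^{j-s})$. Taking expectations and using $\mu>1-\pi$ completes the proof. ◇

**Remark 2.** Theorem 3 gives an explicit bound using only the information available to the algorithm of Lagoa et al. (2017). Let $x$ be the Kaczmarz iteration started at $z(0)$, let $N$ be as in Remark 1, and let $\hat\sigma$ be the smallest singular value of $H$ with normalized rows.

The decrease $\Delta$ of $|x-x^*|^2$ over $N$ steps is the sum of the squared step lengths. Each equation is solved by some iterate in this window, which lies within $\sqrt{N\Delta}$ of the starting point $x$. Hence $\hat\sigma^2|x-x^*|^2\le nN\Delta$. This standard estimate yields, for $j\ge2N$,
$$\|z(j)-x^*\|_\infty\le G\Big(1-\frac{\hat\sigma^2}{nN}\Big)^{\lfloor j/N\rfloor/2-1}|z(0)-x^*| .$$

## 5. WORST-CASE EXAMPLES

We now give examples that limit every local algorithm, even one with unlimited memory and access to the iteration number. In each of them, $\kappa$ repeats a fixed permutation of the rows, so $r(j)=\lfloor j/n\rfloor$.

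**Lemma 3.** Consider a family of systems with the same $n$, $\lambda$ and singular value bounds. Give each node a *depth* and each row a *level*, both nonnegative integers common to the family. Suppose that:

- a row of level $l$ involves only nodes of depth $l-1$ or $l$;
- the data $(h_k,g_k)$ of rows of level at least 2 are common to the family;
- the initial registers of nodes of depth at least 1 are common to the family.

If $\kappa$ lists the rows by nonincreasing level, then after $r$ periods the registers at depth at least $r+1$ are common to the family.

**Proof.** Assume the claim for $r$. In the next period, the rows of level at least $r+2$ come first, and they read only common data and registers. The remaining rows do not touch depth $r+2$ or more. ◇

**Theorem 4.** Fix $0<\sigma<\beta$, $m\in(0,1)$ and an integer $r\ge0$. The suprema below range over all dimensions, all $\kappa$, and all $j$ with $r(j)=r$.

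1. For every local algorithm, consistent or not,
$$\sup\,|z(j)-x^*|/|x^*|\ge\rho^{r+1}$$
over systems with $g\neq0$ that satisfy Assumptions 1 and 2 and have two nonzero entries in each row and column.
2. There are matrices satisfying Assumptions 1 and 2, with $\|H\|_1/|\lambda|$ arbitrarily large, that have the following property. Suppose that a consistent local algorithm satisfies $|z(j)-x^*|\le K'\mu^{r(j)-1}|x^*|$, with $\mu\in(0,1)$, for all $g$, $\kappa$ and $j$ with $r(j)\ge1$. Then
$$K'\ge\frac{\rho(1-\mu)}9\Big(\frac{\|H\|_1}{|\lambda|}-1\Big).$$
3. For every consistent local algorithm,
$$\sup\|z(j)-x^*\|_1\ge2(1-m)^{r+1}$$
over standard PageRank problems.

**Proof.** Put $c:=(\sigma+\beta)/2$, so that $c(1-\rho)=\sigma$ and $c(1+\rho)=\beta$. Let $P$ be the cyclic shift, $Pe_i=e_{i+1}$.

*Proof of item 1.* Take $n=2L+1$ with $L>r$, and index the nodes by $-L,\dots,L$ modulo $n$. Let $H=c(I-\rho P)$ and $g=\pm ce_0$. Assumptions 1 and 2 hold, and $x_i^*=\pm\rho^i/(1-\rho^n)$ for $0\le i<n$.

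Give node $i\in\{-L,\dots,L\}$ depth $|i|$, and let the level of a row be the largest depth in its support. By Lemma 3, after $r$ periods the entries $z_{r+1},\dots,z_L$ do not depend on the sign. For one of the two signs, therefore,
$$\frac{|z-x^*|^2}{|x^*|^2}\ge\rho^{2(r+1)}\,\frac{1-\rho^{2(L-r)}}{1-\rho^{2n}} .$$
Let $L\to\infty$.

*Proof of item 2.* Take nodes $1,2,3$ and two further sets $B,B'$ of $D/2$ nodes each, with $D\ge2$ even. Let $H=c(I+E)$, where the only nonzero columns of $E$ are
$$Ee_1=\frac{\rho}{\sqrt2}(e_3-e_2),\qquad Ee_2=\frac\rho{\sqrt D}(\mathbf 1_{B'}-\mathbf 1_B).$$
These columns are orthogonal, have norm $\rho$ and sum to zero. So Assumptions 1 and 2 hold, $\lambda=c$, and $\|H\|_1/\lambda=1+\rho\sqrt D$.

For $g=\pm ce_1$ we have $x^*=\pm(I-E+E^2)e_1$. Consequently,
$$|x^*|^2\le\frac52,\qquad X^*:=\sum_{i\in B}x_i^*=\pm\frac{\rho^2\sqrt D}{2\sqrt2}.$$
Let $\kappa$ list the rows of $B$ first, and put $X(j):=\sum_{i\in B}z_i(j)$. In the first period these rows read nothing that depends on the sign, and no other row touches $B$. Thus $X(n)$ does not depend on the sign, and we may choose the sign so that $|X^*-X(n)|\ge|X^*|$.

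The rows of $B$ touch only $B\cup\{2\}$, so consistency keeps $X+z_2$ constant while they are processed. In period $s+1$, with $s\ge1$, the change of $X$ is therefore at most $2K'\mu^{s-1}|x^*|$ in absolute value. Since $X(j)\to X^*$, summation gives
$$\frac{\rho^2\sqrt D}{2\sqrt2}\le\frac{2K'\sqrt{5/2}}{1-\mu}.$$
The claim follows from $4\sqrt5<9$.

*Proof of item 3.* Take $L$ disjoint directed paths of $r+1$ pages, with the last page of each path linking to itself. Add $M$ further pages, so that $n=M+L(r+1)$. In member $b$ of the family, these $M$ pages link only to the first page of path $b$.

Give the $M$ pages depth 0 and the pages on each path depths $1,\dots,r+1$. Let the level of row $k$ be the depth of page $k$. By Lemma 3, after $r$ periods the estimate $\xi_b$ at the end of path $b$ is the same in all members.

If some member has error greater than 2, there is nothing to prove. Otherwise $\sum_b|\xi_b|\le\|z\|_1\le3$, so $|\xi_b|\le3/L$ for some $b$. In member $b$, the last page of path $b$ has PageRank at least
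$$\frac Mn\,m\sum_{t\ge r+1}\alpha^t=\frac Mn\,\alpha^{r+1}.$$
The entries of $z-x^*$ sum to zero, so its $\ell_1$ norm is at least twice the modulus of any entry. Hence
$$\|z-x^*\|_1\ge2\Big(\frac Mn\,\alpha^{r+1}-\frac3L\Big).$$
Let $M\to\infty$ and then $L\to\infty$. ◇

**Remark 3.** Items 1 and 2 concern (7) with $x^0=0$. They carry over to $x^0=\lambda^{-1}g$ up to a factor $1+\chi$, because $|\lambda^{-1}g-x^*|\le(1+\chi)|x^*|$.

They also isolate the cost of consistency. By Lemma 2 and (8), the register $x$, which need not be consistent, has error at most $2\sqrt\chi\,\rho^{r(j)}|x^0-x^*|$, with no factor $\|H\|_1$. For PageRank, the proof of item 3 without consistency gives $(1-m)^{r+1}$, and the register $x$ in Theorem 2 attains this value.

Our last example compares Algorithm 1 with the algorithm of Lagoa et al. (2017). It also explains why (7) excludes the first sweep. By equations (8)–(10) of that paper, its error $\tilde z:=z-x^*$ evolves, when row $k$ is selected, as
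$$y^+=\Big(I-\frac{h_kh_k^T}{|h_k|^2}\Big)y,\qquad \tilde z^+=J_k\tilde z+(I-J_k)y^+,\qquad y(0)=\tilde z(0)=\lambda^{-1}g-x^*. \tag{10}$$
Here $J_k$ replaces the entries in $S_k$ by their average.

**Proposition 2.** Fix $m\in(0,1)$. Let $n$ be a multiple of 8, index the nodes modulo $n$, and take $H=I-\alpha P$. Let $\kappa$ list the odd rows and then the even rows.

1. Let $g=mv$, with $v$ uniform on $\{0,\dots,n/2-1\}$. For all large $n$ and all $r\ge1$, after $r$ periods the error (10) satisfies
$$\|z-x^*\|_1\ge\frac{2\alpha}{mn}\cos^{2r}\frac{2\pi}n .$$
2. Suppose that a consistent local algorithm with $z(0)=g/m$ satisfies $|z(j)-x^*|\le F(r(j))\,|z(0)-x^*|$ for all such $n$, all $g$ and all $j\ge0$, where $F$ is finite and independent of $n$. Then $F(r)\ge1/(8\sqrt{r+1})$ for all large $r$.

Item 1 and (9) give the comparison of $\Omega(n^2\log n)$ with $O(\log n)$ sweeps stated in the Introduction.

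**Proof.** Take $g/m$ to be the indicator of $\{0,\dots,n/2-1\}$. In item 1 this multiplies all errors by $n/2$. Then $H\tilde z(0)=\alpha(e_0-e_{n/2})$, so
$$\tilde z(0)=\alpha\sum_{t\ge0}\alpha^t(e_t-e_{t+n/2}),\qquad|\tilde z(0)|\le2\alpha/m. \tag{11}$$

*Proof of item 1.* In half-period $l=1,2,\dots$, the supports of the selected rows partition the nodes into adjacent pairs. Let $M_l$ average over these pairs, and let $Q_l$ be the orthogonal projection onto the common kernel of these rows. Then (10) reads
$$y^l=Q_ly^{l-1},\qquad \tilde z^l=M_l\tilde z^{l-1}+(I-M_l)y^l .$$

We first bound $y^l$. For any $y$, let $y'=Q_1y$, $y''=Q_2y'$ and $\Delta:=|y|^2-|y''|^2=|y-y'|^2+|y'-y''|^2$. Since $|(I-Q_2)y|\le|y-y''|$,
$$m^2|y|^2\le|Hy|^2=(1+\alpha^2)\big(|(I-Q_1)y|^2+|(I-Q_2)y|^2\big)\le6\Delta .$$
Together with (11), this shows that $|y^l|$ decays geometrically, with constants independent of $n$.

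Let $\omega:=2\pi/n$, and let $\psi_l$ take the value $\cos(\omega s)$ on the pair of half-period $l$ with midpoint $s$. Then $M_l\psi_l=\psi_l$ and $M_l\psi_{l+1}=(\cos\omega)\psi_l$. Each entry of $(I-M_l)\psi_{l+1}$ has modulus at most $\omega$, so this vector has norm at most $2\pi/\sqrt n$.

For $\Phi_l:=\psi_l^T\tilde z^l$, the identity $(I-M_l)\tilde z^l=(I-M_l)y^l$ gives
$$\Phi_{l+1}=\psi_{l+1}^T\tilde z^l=(\cos\omega)\,\Phi_l+\big((I-M_l)\psi_{l+1}\big)^Ty^l .$$
Since $\cos\omega\to1$, the sums $\sum_l|y^l|\cos^{-l}\omega$ are bounded for large $n$. Therefore
$$\Phi_l=\cos^{l-1}\omega\;\big(\Phi_1+O(n^{-1/2})\big)$$
uniformly in $l$. By (11) and dominated convergence, $\Phi_1=\psi_1^T\tilde z(0)\to2\alpha/m$. For large $n$ we conclude that $\|\tilde z^{2r}\|_1\ge|\Phi_{2r}|\ge(\alpha/m)\cos^{2r}\omega$. Multiplying by $2/n$ proves the claim.

*Proof of item 2.* For $g=m\mathbf 1$ and for $g=0$ we have $z(0)=x^*$, so the assumed bound keeps $z$ constant. After $l$ half-periods, runs with two different right-hand sides can differ only within distance $l$ of the nodes where those right-hand sides differ.

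Take $n=8(r+1)$, and compare the run for our $g$ with these two constant runs. During the first $r$ periods, $z$ does not change at nodes $n/4-1$, $n/4$, $3n/4-1$ and $3n/4$. The only rows joining the arc $\{n/4,\dots,3n/4-1\}$ to its complement are supported on these four nodes. By consistency, the sum of $\tilde z$ over the arc keeps its initial value, which tends to $-\alpha/m$ by (11).

For large $r$ this gives $|\tilde z|\ge\frac{\alpha}{2m}(n/2)^{-1/2}$ after $r$ periods. Dividing by $|\tilde z(0)|\le2\alpha/m$ proves the claim. ◇

## 6. CONCLUDING REMARKS

For invertible systems with equal column sums, consistency after every row update is compatible with the best worst-case rate of any local algorithm, given singular value bounds and column counts. It affects only the prefactor. For PageRank the minimax error is exactly $2(1-m)^{r+1}$, and it is attained by probability vectors.

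The lower bounds let the dimension grow, so a particular system may admit a faster solver. Theorem 3 makes any such local solver consistent. The analysis assumes exact arithmetic, a fixed matrix and atomic row updates, and the phase counters and stamps need $O(\log j)$ bits. Time-varying matrices and the exact optimal rate under random selection are not treated here.
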